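\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\viol}{viol}
\newcommand{\G}{{\cal G}}
\newcommand{\X}{{\cal X}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{example}{Example}
\newtheorem{obs}{Observation}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\title{Exact Conditions for Quasimetric Value Functions\\ with Dense Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasimetric critics for goal-conditioned reinforcement learning (GCRL) rely on the triangle inequality of the optimal value function, which holds under sparse rewards. Valieva and Banerjee state that it also holds after shaping with any admissible potential. We show that this is false, even for their own potential in a three-state environment. We replace admissibility by a condition that is sufficient under arbitrary stochastic dynamics and goal maps, and that is necessary for such a guarantee in continuous settings. It yields a simple repair: if an admissible heuristic $\phi_0$ is a negated pseudometric, then shaping with $-\frac{1-\gamma}{2}\phi_0^2$ always preserves the triangle inequality, and this potential is optimal in a precise sense. We then go beyond potentials. For every bounded reward on achieved goals and every constraint on one-step motion that permits standing still, we compute the worst violation of the triangle inequality over all environments. The rewards with no violation form a convex cone with an explicit linear description. In particular, a distance penalty can be added to the sparse reward up to the sharp weight $(1-\gamma)/\gamma$.
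\end{abstract}

\section{Introduction}
In goal-conditioned reinforcement learning (GCRL), one value function describes the cost of reaching many goals. Under the usual sparse reward, the optimal cost obeys the triangle inequality \citep{liu23}. A critic can therefore be drawn from a class of networks with this inequality built in \citep{pitis20,wang22,liu23,wang23}. Sparse rewards, however, give the learner little feedback, and one would like to use dense rewards without losing the geometry.

\citet{vb24,vb25} took up this question. Their main result \citep[Prop.~1]{vb24} states that potential-based shaping preserves the triangle inequality whenever the potential is \emph{admissible}, that is, an upper bound on the optimal sparse value. They leave more general classes of rewards for future work.

In this paper we show that their statement is false, and we determine what is true in its place. A reward designer does not know the dynamics, so we ask for guarantees that hold in every environment consistent with what the designer does know. We consider two kinds of knowledge: an admissible heuristic, and a constraint on how the achieved goal can move in one step. The main idea is that discounting leaves slack in the sparse triangle inequality. A dense reward may use up this slack and no more, and its worst-case size can be computed.

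Our contributions are as follows.
\begin{itemize}
\item We refute the admissibility criterion (Example~\ref{ex}) and give a sharp replacement (Prop.~\ref{p:pot}). It covers stochastic dynamics with many-to-one goal maps, a case that \citet{liu23} and \citet{vb24} treat only for deterministic dynamics.
\item From the same heuristic as \citet{vb24}, we construct a potential that does preserve the inequality, and we prove that it is extremal (Props.~\ref{p:square} and~\ref{p:caseI}).
\item We characterize all dense rewards on achieved goals, potential-based or not, that guarantee the inequality under a motion constraint (Props.~\ref{p:general} and~\ref{p:cone}). We apply this to distance-based rewards (Props.~\ref{p:cont} and~\ref{p:threshold}).
\end{itemize}

\section{Background}
We first fix the model, the shaping scheme and the form of the triangle inequality.

\subsection{Goal-conditioned RL}
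Fix a goal space $\G$ and a discount $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$ and $\gamma^\infty=0$. An \emph{environment} consists of states ${\cal S}$, actions ${\cal A}$, a transition kernel $T$, and an onto map $M:\X\to\G$, where $\X={\cal S}\times{\cal A}$. We call the achieved goal $M(x)$ the \emph{label} of the pair $x$, and write $v_t=M(s_t,a_t)$.

A \emph{reward} is a bounded function $R:\G^3\to\mathbb{R}$. Its optimal value function is
\[
Q^\ast_R(x,g)=\sup_\pi\E_\pi\Big[\sum_{t\ge0}\gamma^tR(v_t,v_{t+1},g)\ \Big|\ (s_0,a_0)=x\Big].
\]
The \emph{sparse} reward is $R(v,v',g)=-\one[v\ne g]$, and $Q^\ast$ without a subscript refers to it.

Spaces, kernels, maps and rewards are Borel. Policies are universally measurable and may depend on the history. We use one standard fact about bounded discounted problems: for every $g$ and $\epsilon>0$, a single policy is $\epsilon$-optimal from all starting pairs \citep[Ch.~9]{bs78}.

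\subsection{Potential-based Shaping}
A \emph{potential} is a bounded function $\phi:\G^2\to\mathbb{R}$. Shaping adds $F(v,v',g)=\gamma\phi(v',g)-\phi(v,g)$ to the sparse reward \citep{ng99,wiewiora03}. The added terms telescope along every trajectory, so the shaped optimal value is
\begin{equation}\label{e:shift}
Q^\ast_F(x,g)=Q^\ast(x,g)-\phi(M(x),g).
\end{equation}

A \emph{heuristic} is a function $\phi_0:\G^2\to[-H,0]$ with $\phi_0(g,g)=0$. It is \emph{admissible} in an environment if $\phi_0(M(x),g)\ge Q^\ast(x,g)$ for all $x,g$. The main example is
\begin{equation}\label{e:phid}
\phi_d(v,g)=-H\big(1-\gamma^{d(v,g)/\eta}\big).
\end{equation}
Here $\eta>0$, and $d$ is a quasipseudometric: it is nonnegative, vanishes on the diagonal and obeys the triangle inequality. If $d(v_t,v_{t+1})\le\eta$ at every step, then reaching $g$ from $v$ takes at least $d(v,g)/\eta$ steps, so $\phi_d$ is admissible. \citet{vb24} shape with $\phi=\phi_d$, where $d$ is the angle between two vectors divided by $\pi$.

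\subsection{Quasimetric Value Functions}
\begin{definition}\label{d:tri}
Let $\underline Q_R(w,g)=\inf\{Q^\ast_R(y,g):M(y)=w\}$, and
\[
\viol_R(x,w,g)=Q^\ast_R(x,w)+\underline Q_R(w,g)-Q^\ast_R(x,g).
\]
We say that $Q^\ast_R$ satisfies the \emph{triangle inequality} if $\viol_R\le0$ on $\X\times\G\times\G$.
\end{definition}
We write $\viol$ and $\viol_F$ for the sparse and shaped rewards.

In \emph{Case I}, where $\G=\X$ and $M$ is the identity, Def.~\ref{d:tri} is exactly the inequality
\[
Q^\ast_R(x^1,x^2)+Q^\ast_R(x^2,x^3)\le Q^\ast_R(x^1,x^3)
\]
of \citet{liu23} and \citet{vb24}. As in those papers, the value need not vanish on the diagonal.

In \emph{Case II}, where $M$ is many-to-one, the definition implies the ordinary triangle inequality for $-\underline Q_R$ on $\G$, by taking the infimum over pairs $x$ with a given label. The infimum in the middle term is needed even for the sparse reward: one pair with label $w$ may be absorbing while another leads straight to $g$.

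\section{Triangle Inequality}
We treat shaped rewards first, and arbitrary dense rewards afterwards.

\subsection{Shaped Rewards}
\subsubsection{Admissibility Is Not Sufficient}
\begin{example}\label{ex}\upshape
Let $\eta\le1/2$. There is one action, and the states $x,z,y$ are unit vectors in the plane at angles $0,\pi\eta,2\pi\eta$ respectively. The states $x$ and $z$ are absorbing, $y$ moves to $z$, and $M$ is the identity. Let $d$ be the angle divided by $\pi$. No step is longer than $\eta$, so $\phi_d$ is admissible.

We have $Q^\ast(x,y)=Q^\ast(x,z)=-H$ and $Q^\ast(y,z)=-1$. Also $\phi_d(x,y)=-1-\gamma$ and $\phi_d(x,z)=\phi_d(y,z)=-1$. By Eq.~\ref{e:shift}, shaping with $\phi_d$ gives
\[
Q^\ast_F(x,y)+Q^\ast_F(y,z)=-H+1+\gamma\ >\ -H+1=Q^\ast_F(x,z).
\]
\end{example}

Thus Prop.~1 of \citet{vb24} fails for every $\gamma$. Its proof follows a policy from $x^1$ through $x^2$ to $x^3$, and evaluates the first leg with the rewards for goal $x^2$ in place of those for goal $x^3$. With sparse rewards, this substitution can only lower the rewards collected before $x^2$ is reached. With shaped rewards it can raise them.

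\subsubsection{The Sharp Condition}
Put $N=1+Q^\ast/H$ and $\underline N=1+\underline Q/H$. Then $N(x,g)\in[0,1]$ is the supremum over policies of the occupancy $(1-\gamma)\E\sum_t\gamma^t\one[v_t=g]$. The following is a version, for goal maps, of the waypoint lemma of \citet{myers24}.

\begin{obs}\label{o:mult}
In every environment, $N(x,g)\ge N(x,w)\,\underline N(w,g)$.
\end{obs}
\noindent{\bf Proof:} Run any policy from $x$, and let $\tau$ be the first time the label is $w$. Its occupancy of $w$ is at most $\E\gamma^\tau$. Switching at time $\tau$ to an $\epsilon$-optimal policy for $g$ gives an occupancy of $g$ of at least $\E[\gamma^\tau]\,\underline N(w,g)-\epsilon$. Let $\epsilon\to0$ and take the supremum over the first policy.\qed

\medskip
Given a heuristic $\phi_0$, let $\beta(v,v)=1$, and let $\beta(v,w)=\min\{\gamma,\,1+\phi_0(v,w)/H\}$ for $v\ne w$. Define the \emph{slack}
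\begin{equation}\label{e:sigma}
\sigma(v,w,g)=H\min\big\{(1-a)(1-b):\ 0\le a\le\beta(v,w),\ 0\le b\le\beta(w,g),\ ab\le\beta(v,g)\big\}.
\end{equation}
Since $1-\beta\ge-\phi_0/H\ge0$, dropping the last constraint gives
\begin{equation}\label{e:product}
\sigma(v,w,g)\ge(1-\gamma)\,\phi_0(v,w)\,\phi_0(w,g).
\end{equation}
Equality holds if $\phi_0=\phi_d$ and $d(v,w),d(w,g)\ge\eta$. In that case $\beta=\gamma^{d/\eta}$ on both legs, and the last constraint is redundant because $\beta(v,w)\beta(w,g)\le\min\{\gamma^2,\gamma^{d(v,g)/\eta}\}\le\beta(v,g)$.

For a potential $\phi$, write
\[
\partial\phi(v,w,g)=\phi(v,g)-\phi(v,w)-\phi(w,g).
\]
Call $\phi$ \emph{safe for $\phi_0$} if $Q^\ast_F$ satisfies the triangle inequality in every environment in which $\phi_0$ is admissible. Our first main result is:

\begin{prop}\label{p:pot}
Let $\phi_0$ be a heuristic and $\phi$ a potential.
\begin{enumerate}
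\item[(i)] In every environment in which $\phi_0$ is admissible, and for every pair $x$ with label $v$,
\[
\viol_F(x,w,g)\le\partial\phi(v,w,g)-\sigma(v,w,g).
\]
\item[(ii)] For every triple $(v,w,g)$ other than a round trip $v=g\ne w$, equality holds for some such environment and pair.
\item[(iii)] If $\partial\phi\le\sigma$ on $\G^3$, then $\phi$ is safe for $\phi_0$. If $\phi$ and $\phi_0$ are continuous and $\G$ has no isolated points, this condition is also necessary.
\end{enumerate}
\end{prop}

\noindent{\bf Proof:} By Eq.~\ref{e:shift}, $\viol_F=\viol+\partial\phi$. For (i) and (ii), it therefore suffices to compare $\viol$ with $-\sigma$.

(i) Admissibility gives $N(y,u)\le1+\phi_0(M(y),u)/H$ for every pair $y$ and goal $u$. If $M(y)\ne u$, then also $N(y,u)\le\gamma$, since time $0$ contributes nothing. Hence $N(y,u)\le\beta(M(y),u)$. By Obs.~\ref{o:mult}, the numbers $a=N(x,w)$ and $b=\underline N(w,g)$ are feasible in Eq.~\ref{e:sigma}, and
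\begin{equation}\label{e:viol}
\viol(x,w,g)=H\big(a+b-1-N(x,g)\big)\le-H(1-a)(1-b)\le-\sigma(v,w,g).
\end{equation}

(ii) For $u\in\G$, let $z_u$ denote an absorbing state at which every action has label $u$. If $w\in\{v,g\}$, use the environment consisting of all the $z_u$. Every heuristic is admissible in it, and $\viol=0=\sigma$ at this triple.

Now let $v,w,g$ be distinct, and let $(a,b)$ attain the minimum in Eq.~\ref{e:sigma}. A geometric time $\tau\ge1$ with success probability $p$ has $\E\gamma^\tau=\gamma p/(1-\gamma+\gamma p)$. This takes every value in $[0,\gamma]$ as $p$ ranges over $[0,1]$. Choose probabilities $p$ and $q$ giving the values $a$ and $b$. The environment has actions $\{0,1\}$, the states $z_u$ for $u\ne w$, and three further states $s^0,s^1,s^2$:
\begin{itemize}
\item Both pairs at $s^0$ have label $v$. They move to $s^1$ with probability $p$, and otherwise stay at $s^0$.
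\item Both pairs at $s^1$, and the pair $(s^2,0)$, have label $w$. They move to $s^2$ with probability $q$, and otherwise to $s^1$.
\item The pair $(s^2,1)$ has label $g$ and moves to $z_g$.
\end{itemize}
From a pair $y$ with label $w$, the agent can keep this label forever, or switch permanently to $g$ on its next arrival at $s^2$. So $N(y,w)=1$ and $N(y,g)=b$. For a pair $x$ at $s^0$, it follows that $N(x,w)=a$ and $N(x,g)=ab$.

All other values of $N$ at a goal different from the starting label are zero. The constraints in Eq.~\ref{e:sigma} therefore make $\phi_0$ admissible, and Eq.~\ref{e:viol} holds with equality throughout.

(iii) Sufficiency follows from (i). Necessity follows from (ii), except at round trips. Given $v\ne w$, take $g_n\to v$ with $g_n\notin\{v,w\}$. For large $n$ we have $\beta(v,g_n)=\gamma$. The last constraint in Eq.~\ref{e:sigma} is then redundant, since $ab\le\gamma^2$. Hence
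\[
\sigma(v,w,g_n)=H\big(1-\beta(v,w)\big)\big(1-\beta(w,g_n)\big)\longrightarrow\sigma(v,w,v),
\]
and the inequality $\partial\phi\le\sigma$ passes to the limit.\qed

\medskip
For example, take $\phi=\phi_0=\phi_d$, with $v\ne g$ and $d(v,w),d(w,g)\ge\eta$. The worst violation is exactly
\[
H\Big(\gamma^{d(v,g)/\eta}-\gamma^{(d(v,w)+d(w,g))/\eta}\Big).
\]
It is positive whenever passing through $w$ is a detour for $d$.

\subsubsection{An Optimal Potential}
The product in Eq.~\ref{e:product} is the cross term of a square, which suggests the following repair. It applies to $\phi_d$ for every symmetric $d$, including the angular distance, because $r\mapsto1-\gamma^{r/\eta}$ is increasing, concave and zero at $0$.

\begin{prop}\label{p:square}
Let $\phi_0$ be a heuristic such that $-\phi_0$ is a pseudometric, and define
\begin{equation}\label{e:psi}
\psi(v,g)=-\frac{1-\gamma}{2}\,\phi_0(v,g)^2.
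\end{equation}
\begin{enumerate}
\item[(i)] The potential $\psi$ is safe for $\phi_0$.
\item[(ii)] Suppose $\phi_0$ is continuous and $\G$ has no isolated points. Then every continuous potential $\phi$ that is safe for $\phi_0$ satisfies
\[
\phi(v,w)+\phi(w,v)\ge2\psi(v,w)\qquad\text{whenever }\phi_0(v,w)\le-1.
\]
\end{enumerate}
\end{prop}

\noindent{\bf Proof:} (i) Put $A=-\phi_0(v,w)$, $B=-\phi_0(w,g)$ and $C=-\phi_0(v,g)$. A pseudometric satisfies $|A-B|\le C$. With Eq.~\ref{e:product}, this gives
\[
\partial\psi(v,w,g)=\frac{1-\gamma}{2}(A^2+B^2-C^2)\le(1-\gamma)AB\le\sigma(v,w,g).
\]
Now apply Prop.~\ref{p:pot}(iii).

(ii) By Prop.~\ref{p:pot}(iii), $\partial\phi\le\sigma$. At $(v,v,v)$ this says $\phi(v,v)\ge0$. If $\phi_0(v,w)\le-1$, then $\beta(v,w)=\beta(w,v)=1+\phi_0(v,w)/H$. At $(v,w,v)$ the condition therefore reads
\[
\phi(v,v)-\phi(v,w)-\phi(w,v)\le(1-\gamma)\phi_0(v,w)^2=-2\psi(v,w).
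\]
The two inequalities give the claim.\qed

\medskip
For $\phi_0=\phi_d$, the condition $\phi_0(v,w)\le-1$ means $d(v,w)\ge\eta$. So among continuous symmetric safe potentials, $\psi$ assigns the largest cost simultaneously to all goals that are at least one step apart. Rescaling $\phi_d$ achieves much less. If two goals are exactly $\eta$ apart, then (ii) rules out $\lambda\phi_d$ for every $\lambda>(1-\gamma)/2$.

\subsubsection{Sharpness in Case I}
The environments in the proof of Prop.~\ref{p:pot}(ii) are stochastic and belong to Case II. In Euclidean goal spaces, restricting attention to deterministic environments in Case I changes the bound by at most two steps of reward, on a value scale of $H$.

\begin{prop}\label{p:caseI}
Let $\G\subseteq\mathbb{R}^k$ be convex, let $d$ be the Euclidean distance, let $\phi_0=\phi_d$, and let $\phi$ be a continuous potential. Consider the finite deterministic Case~I environments whose pairs are identified with distinct points of $\G$ and whose steps have length at most $\eta$. Suppose $Q^\ast_F$ satisfies the triangle inequality in all of them. Then, whenever $d(v,w),d(w,g)\ge\eta$,
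\[
\partial\phi(v,w,g)\le\sigma(v,w,g)+2
\qquad\text{and}\qquad
\phi(v,w)+\phi(w,v)\ge2\psi(v,w)-2.
\]
\end{prop}

\noindent{\bf Proof:} Let $r=d(v,w)/\eta$, $r'=d(w,g)/\eta$, $m=\lceil r\rceil$ and $n=\lceil r'\rceil$. Take a corridor with states $0,\dots,m+n$ and two actions. The action \emph{stay} keeps the state, and \emph{go} moves $i$ to $\min\{i+1,m+n\}$.

To place the corridor in $\G$, divide the segments from $v$ to $w$ and from $w$ to $g$ into $m$ and $n$ equal parts. Contract the resulting $m+n+1$ points toward $w$ by the factor $1-\epsilon$, where $0<\epsilon<1$. Put the two pairs of state $i$ within $\epsilon\eta/2$ of the $i$th point, with all positions distinct. This is possible because $\G$ has no isolated points. Every step now has length at most $\eta$.

Let $x=(0,\textit{go})$, $y=(m,\textit{stay})$ and $z=(m+n,\textit{stay})$. Then
\[
Q^\ast(x,y)=-H(1-\gamma^m),\quad Q^\ast(y,z)=-H(1-\gamma^{n+1}),\quad Q^\ast(x,z)=-H(1-\gamma^{m+n}).
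\]
As $\epsilon\to0$, the positions of $x,y,z$ tend to $v,w,g$, so
\begin{equation}\label{e:corridor}
\viol_F(x,y,z)\longrightarrow\partial\phi(v,w,g)-H(1-\gamma^m)(1-\gamma^n)-\gamma^n.
\end{equation}
By hypothesis the limit is nonpositive. Rounding $r$ up increases $H(1-\gamma^r)$ by at most $1$, and likewise for $r'$. Therefore
\[
\partial\phi(v,w,g)\le H(1-\gamma^r)(1-\gamma^n)+1\le H(1-\gamma^r)(1-\gamma^{r'})+2=\sigma(v,w,g)+2.
\]
An environment with a single pair shows that $\phi(v,v)\ge0$. Taking $g=v$ now gives the second claim.\qed

\medskip
For $\phi=\phi_d$, $g=v$ and $d(v,w)=n\eta$, the limit in Eq.~\ref{e:corridor} is $H(1-\gamma^{2n})-\gamma^n$. In large deterministic Case~I environments, the violation caused by $\phi_d$ thus approaches $H$, the whole range of the value function.

\subsubsection{Projection}
Suppose $\phi_0$ is admissible and we shape with $\psi$. From $-H\le Q^\ast\le\phi_0$ and $-\psi\le-\phi_0/2$, we obtain
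\[
-H-\psi\ \le\ Q^\ast_F\ \le\ \phi_0-\psi\ \le\ \phi_0/2\ \le\ 0,
\]
with the potentials evaluated at $(M(x),g)$. The shaped value has the sign that a metric residual network requires \citep{liu23}. The critic can also be clipped to known bounds, as in \citet{vb24}.

\subsection{Arbitrary Dense Rewards}
We now allow any reward $R$. The designer's knowledge is a Borel set $\Gamma\subseteq\G\times\G$ of possible moves, containing the diagonal. Examples are a speed limit $\{d\le\eta\}$, a grid with unknown walls, and $\G\times\G$.

A \emph{$\Gamma$-path} is an infinite sequence $v_0,v_1,\dots$ with $(v_t,v_{t+1})\in\Gamma$ for all $t$. In a \emph{$\Gamma$-environment}, the labels almost surely form a $\Gamma$-path, from every starting pair and under every policy. No particular move has to be available to the agent. Call $R$ \emph{$\Gamma$-safe} if $Q^\ast_R$ satisfies the triangle inequality in every $\Gamma$-environment.

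\subsubsection{The Worst Violation}
Let $U(v,g)$ be the supremum of $\sum_t\gamma^tR(v_t,v_{t+1},g)$ over $\Gamma$-paths from $v$. For a $\Gamma$-path $P=(v_t)$, let $\tau\le\infty$ be the time of its first visit to $w$, and put
\begin{equation}\label{e:J}
J_{w,g}(P)=\sum_{t<\tau}\gamma^t\big[R(v_t,v_{t+1},w)-R(v_t,v_{t+1},g)\big]+(1-\gamma^\tau)U(w,g)+\gamma^\tau U(w,w).
\end{equation}
Let $\Lambda(v,w,g)$ be the supremum of $J_{w,g}(P)$ over $\Gamma$-paths from $v$. Both $U$ and $\Lambda$ are values of deterministic path problems on $\G$, and they depend only on $R$, $\Gamma$ and $\gamma$. Our second main result needs no continuity and has no exceptional triples.

\begin{prop}\label{p:general}
For every reward $R$ and all $v,w,g\in\G$,
\[
\sup\,\viol_R(x,w,g)=\Lambda(v,w,g),
\]
where the supremum is over all $\Gamma$-environments and all pairs $x$ with label $v$. The supremum over deterministic $\Gamma$-environments is the same. In particular, $R$ is $\Gamma$-safe if and only if $\Lambda\le0$.
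\end{prop}

\noindent{\bf Proof:} Write $R_t^u=R(v_t,v_{t+1},u)$.

\emph{Upper bound.} Fix a $\Gamma$-environment and run any policy $\pi$ from $x$. Let $\tau$ be the first time the label is $w$. From then on, the labels form a $\Gamma$-path from $w$. The value of $\pi$ for goal $w$ therefore satisfies
\[
Q^\pi_R(x,w)\le\E_\pi\Big[\sum_{t<\tau}\gamma^tR_t^w+\gamma^\tau U(w,w)\Big].
\]
For goal $g$, follow $\pi$ up to and including the action at time $\tau$, and then follow an $\epsilon$-optimal policy for $g$. This gives
\[
Q^\ast_R(x,g)\ge\E_\pi\Big[\sum_{t<\tau}\gamma^tR_t^g+\gamma^\tau\underline Q_R(w,g)\Big]-\epsilon.
\]
Subtracting, and adding $\underline Q_R(w,g)$ to both sides, we get
\begin{align*}
&Q^\pi_R(x,w)+\underline Q_R(w,g)-Q^\ast_R(x,g)\\
&\qquad\le\E_\pi\Big[\sum_{t<\tau}\gamma^t(R^w_t-R^g_t)+(1-\gamma^\tau)\underline Q_R(w,g)+\gamma^\tau U(w,w)\Big]+\epsilon.
\end{align*}
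Since $\underline Q_R(w,g)\le U(w,g)$, the expression in brackets is almost surely at most $\Lambda(v,w,g)$. Let $\epsilon\to0$ and take the supremum over $\pi$.

\emph{Lower bound.} Fix a $\Gamma$-path $P=(v_t)$ from $v$, with first visit to $w$ at time $\tau$. We build a deterministic environment with action set $\G$ and two kinds of states.
\begin{itemize}
\item There is a \emph{free} state $[u]$ for each $u\in\G$. The pair $([u],a)$ has label $u'=a$ if $(u,a)\in\Gamma$, and label $u'=u$ otherwise. It moves to $[u']$.
\item There is a \emph{corridor} state $c_t$ for each integer $0\le t\le\tau$. All pairs at $c_t$ have label $v_t$. They move to $c_{t+1}$ if $t<\tau$, and to $[w]$ if $t=\tau$.
\end{itemize}
This is a $\Gamma$-environment. Every pair $y$ with label $w$ moves to $[w]$, so the label sequences available from $y$ are exactly the $\Gamma$-paths from $w$. Hence $Q^\ast_R(y,u)=U(w,u)$ for all $u$, and in particular $\underline Q_R(w,g)=U(w,g)$.

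From a pair $x$ at $c_0$, the labels are forced through time $\tau$. For every goal $u$, then,
\[
Q^\ast_R(x,u)=\sum_{t<\tau}\gamma^tR^u_t+\gamma^\tau U(w,u).
\]
Taking $u=w$ and $u=g$ yields $\viol_R(x,w,g)=J_{w,g}(P)$.\qed

\subsubsection{The Cone of Safe Rewards}
In a fixed environment, optimal values appear on both sides of the triangle inequality, so it is not a linear condition on the reward. The guarantee over all environments nevertheless has a linear description.

\begin{prop}\label{p:cone}
A reward $R$ is $\Gamma$-safe if and only if there are bounded functions $W:\G^2\to\mathbb{R}$ and $f:\G^3\to\mathbb{R}$ such that, for all $w,g\in\G$ and $(v,v')\in\Gamma$,
\begin{align}
W(v,g)&\ge R(v,v',g)+\gamma W(v',g),\label{e:lp1}\\
f(v,w,g)&\ge R(v,v',w)-R(v,v',g)+(1-\gamma)W(w,g)+\gamma f(v',w,g)\quad\text{if }v\ne w,\label{e:lp2}\\
f(w,w,g)&\ge W(w,w),\qquad f(v,w,g)\le0.\label{e:lp3}
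\end{align}
Consequently, the $\Gamma$-safe rewards form a convex cone.
\end{prop}

\noindent{\bf Proof:} Suppose $R$ is $\Gamma$-safe, and take $W=U$ and $f=\Lambda$. Prepending $v$ to a path from $v'$ gives Eq.~\ref{e:lp1}. If $v\ne w$ and $P$ is obtained by prepending $v$ to a path $P'$ from $v'$, then
\[
J_{w,g}(P)=R(v,v',w)-R(v,v',g)+(1-\gamma)U(w,g)+\gamma J_{w,g}(P').
\]
This gives Eq.~\ref{e:lp2}. Finally, $\Lambda(w,w,g)=U(w,w)$, and $\Lambda\le0$ by Prop.~\ref{p:general}.

Conversely, suppose $W$ and $f$ exist. Iterating Eq.~\ref{e:lp1} along any path gives $W\ge U$. Next, iterate Eq.~\ref{e:lp2} along a path $P$ from $v$ up to time $\tau$. If $\tau<\infty$, finish with Eq.~\ref{e:lp3}. If $\tau=\infty$, the remainder tends to zero because $f$ is bounded. In both cases $0\ge f(v,w,g)\ge J_{w,g}(P)$. So $\Lambda\le0$, and $R$ is $\Gamma$-safe.

The constraints are linear and homogeneous in $(R,W,f)$, which proves the last claim.\qed

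\medskip
Safe rewards can thus be combined with arbitrary nonnegative weights. For finite $\G$, the system has $O(|\G|^3)$ variables and $O(|\G|^2|\Gamma|)$ constraints. A linear program of this size tests whether a reward is safe. Another finds the safe reward nearest to a given one in the maximum norm, subject to any linear normalization such as $R(g,g,g)=0$.

\subsubsection{Distance Rewards}
Our first application shows that a safe reward cannot encourage motion if it is continuous and normalized to zero at the goal.

\begin{prop}\label{p:cont}
Suppose $\G$ has no isolated points. Suppose that, for every $g$, $R(g,g,g)=0$ and $v\mapsto R(v,v,g)$ is continuous. If $R$ is $\Gamma$-safe, then $U(w,g)=H\,R(w,w,g)$ for all $w,g$. That is, no policy in any $\Gamma$-environment earns more than it would by keeping its label fixed.
\end{prop}

\noindent{\bf Proof:} For $v\ne w$, the constant path at $v$ has $\tau=\infty$. Prop.~\ref{p:general} gives
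\[
H\big[R(v,v,w)-R(v,v,g)\big]+U(w,g)\le0.
\]
Letting $v\to w$ yields $U(w,g)\le H\,R(w,w,g)$. The constant path at $w$ gives the reverse inequality.\qed

\medskip
On such a space, the common dense reward $-d(v,g)$, for a bounded continuous distance $d$, is therefore unsafe as soon as some move in $\Gamma$ reduces the distance to some goal. Keeping the sparse term makes room for a distance penalty, up to a sharp threshold.

\begin{prop}\label{p:threshold}
Let $d$ be a bounded quasipseudometric, let $\Gamma=\{(v,v'):d(v,v')\le\eta\}$, and let
\[
R_\kappa(v,v',g)=-\one[v\ne g]-\kappa\,d(v,g)/\eta,\qquad\kappa\ge0.
\]
If $\kappa\le(1-\gamma)/\gamma$, then $R_\kappa$ is $\Gamma$-safe. For every larger $\kappa$, the triangle inequality fails in a deterministic Case~I $\Gamma$-environment on three collinear points spaced $\eta$ apart.
\end{prop}

\noindent{\bf Proof:} Let $\kappa\gamma\le1-\gamma$. Along a $\Gamma$-path from $w$, put $r_t=d(v_t,g)/\eta$, so that $r_{t+1}\ge r_t-1$. We claim that
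\[
\kappa(r_t-\gamma r_{t+1})\le-(1-\gamma)R_\kappa(v_t,v_{t+1},g).
\]
If $v_t=g$, the left side is nonpositive and the right side is zero. Otherwise the left side is at most $\kappa(1-\gamma)r_t+\kappa\gamma\le(1-\gamma)(\kappa r_t+1)$, which is the right side. Multiplying by $\gamma^t$ and summing over $t$ gives
\[
(1-\gamma)U(w,g)\le-\kappa\,d(w,g)/\eta.
\]
For $v\ne w$, the triangle inequality for $d$ gives
\[
R_\kappa(v,v',w)-R_\kappa(v,v',g)\le\kappa\,d(w,g)/\eta.
\]
Also $U(w,w)=0$. Hence $W=U$ and $f=0$ satisfy Eqs.~\ref{e:lp1}--\ref{e:lp3}, and $R_\kappa$ is $\Gamma$-safe.

For the second claim, place $x,y,z$ at $0,\eta,2\eta$ on a line, with one action. Let $x$ and $z$ be absorbing, and let $y$ move to $z$. Then
\[
\viol_{R_\kappa}(x,y,z)=-H(1+\kappa)-(1+\kappa)+H(1+2\kappa)=\frac{\kappa\gamma}{1-\gamma}-1,
\]
which is positive for $\kappa>(1-\gamma)/\gamma$.\qed

\medskip
Unlike potential-based shaping, this penalty can change which policies are optimal.

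\section{Related Work}
The triangle inequality has been used in goal reaching at least since \citet{kaelbling93}. \citet{pitis20}, \citet{wang22} and \citet{liu23} designed networks that satisfy it. \citet{liu23} proved it for discounted sparse rewards by switching policies at the waypoint, a device that our upper bounds also use. \citet{wang23} allow arbitrary nonpositive transition rewards, but these are undiscounted, do not depend on the goal, and stop when the goal is reached. The difference between the rewards for two goals, which drives Eq.~\ref{e:J}, does not arise there.

The multiplicative inequality in Obs.~\ref{o:mult} is not new. \citet{myers24} proved a form of it for stochastic dynamics and took logarithms to obtain a quasimetric. It also underlies recent divide-and-conquer value learning \citep{jeon26,chowdhury26}. Our use of it is to measure how much shaping the additive inequality can absorb, with a matching construction.

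Potential-based shaping is due to \citet{ng99}, and its state-action form to \citet{wiewiora03}. The function $U$ is a relaxed-problem bound of the kind used in heuristic search \citep{pearl84}, and Prop.~\ref{p:cone} uses the classical linear programming form of dynamic programming \citep{manne60}.

The closest work is \citet{vb24}, from which we take the question, the heuristic $\phi_d$ and the idea of clipping the critic. Our discussion of their statement and proof refers to the arXiv version. The abstract of the journal version \citep{vb25} also asserts that the inequality is preserved under dense rewards. Example~\ref{ex} does not bear on their measurements, since a critic can learn well without its target being an exact quasimetric. Likewise, Prop.~\ref{p:cont} concerns geometry, and we do not claim that it explains the poor performance of distance rewards reported by \citet{plappert18}. We know of no earlier characterization of the goal-dependent dense rewards that guarantee the triangle inequality.

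\section{Conclusion}
An admissible potential need not preserve the triangle inequality. The correct condition bounds $\partial\phi$ by the slack that discounting provides. For a pseudometric heuristic $\phi_0$, the potential $-\frac{1-\gamma}{2}\phi_0^2$ meets this condition and is extremal. For arbitrary dense rewards, the worst violation is the value of a deterministic path problem, and the safe rewards form a convex cone.

Our necessity results concern guarantees over classes of environments, so an unsafe reward may still satisfy the inequality in a particular one. The lower bound in Prop.~\ref{p:general} uses many-to-one goal maps. Within Case~I alone, we have shown sharpness for distance penalties, and sharpness up to an additive constant for continuous potentials on convex Euclidean goal spaces. We have run no experiments, and the effect of these rewards on sample efficiency remains to be measured.

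\end{document}
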